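# Concentration of minibatch Wasserstein: a short proof by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large datasets, optimal transport losses are usually replaced by an average over $k$ random pairs of minibatches of size $m$, taken from $n$ data. The main theorem of Fatras, Zine, Flamary, Gribonval and Courty bounds the deviation of this average from its expectation. Its known proof combines an entropy estimate, the concentration of two-sample U-statistics, a second concentration bound and a union bound. We give a proof with a single concentration step, whose only input from optimal transport is that each row and column of a plan has mass $1/m$. The proof is self-contained and yields a stronger bound, of order $\sqrt{1/n+1/k}$, which depends on neither the batch size nor the regularization.

## 1 Introduction

Many learning problems come down to comparing two distributions which are only known through samples. Optimal transport (OT) provides natural losses for this task, but they are expensive to evaluate. A common remedy is to solve small OT problems between random minibatches and to average their values [Genevay et al., 2018]. The result is random for two reasons, the draw of the data and the draw of the batches, and one needs to know how far it lies from its expectation.

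[Fatras et al., 2020, Theorem 1] answered this question with a *maximal deviation bound* which does not involve the dimension. Their proof has four steps:

1. Bound the size of the loss, which requires an estimate of the entropy of a plan.
2. Introduce the average over all pairs of batches, and control it with the inequality for two-sample U-statistics of [Hoeffding, 1963, Section 5]. That inequality rests on a decomposition into disjoint blocks, averaged over all permutations of both samples.
3. Control the subsampling error with a second, conditional, concentration inequality.
4. Add the two errors and take a union bound.

The extension in [Fatras et al., 2021a] keeps this splitting, and the unbalanced version in [Fatras et al., 2021b] has the same rate in $m/n$. We know of no published proof of the theorem by another route.

In this paper we replace these steps by a count. The estimator reads $2km$ points, and each reading has an influence of order $1/(km)$. A data point is read $km/n$ times on average, and a batch accounts for $m$ readings. Their influences are thus of order $1/n$ and $1/k$, and one use of the Azuma–Hoeffding inequality finishes the proof. Section 2 recalls the losses and the earlier ideas that we use. Section 3 defines the estimator, works out an example and states the results. The complete proof of the theorem, including that of the Azuma–Hoeffding inequality, is Appendix A.

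## 2 Wasserstein distance and concentration

**OT losses.** Let $c$ be a measurable cost on $K\times K$ with $0\le c\le M$, where $M>0$. A batch is a tuple in $K^m$ with uniform weights. Let $\mathcal U_m$ be the set of nonnegative $m\times m$ matrices whose rows and columns all sum to $1/m$. For batches $A=(a_i)$, $B=(b_j)$ and $\varepsilon\ge0$, set
$$
W_\varepsilon(A,B)=\min_{\Pi\in\mathcal U_m}\ \sum_{i,j}\Pi_{ij}\,c(a_i,b_j)+\varepsilon\sum_{i,j}\Pi_{ij}\log(m^2\Pi_{ij}).\tag{1}
$$
The three losses of interest are the Wasserstein loss $W=W_0$, the entropic loss $W_\varepsilon$ [Cuturi, 2013], and the Sinkhorn divergence [Genevay et al., 2018]
$$
S_\varepsilon(A,B)=W_\varepsilon(A,B)-\tfrac12W_\varepsilon(A,A)-\tfrac12W_\varepsilon(B,B).
$$
The other usual normalization of the entropy shifts (1) by a constant, which has no effect on deviations from the mean.

**Bounded differences.** The concentration of a single empirical OT cost by bounded differences appears in [Weed and Bach, 2019, Proposition 20]. [Chizat et al., 2020] covered the regularized losses by perturbing the primal problem, and Proposition 1 below is their observation. [Sommerfeld et al., 2019] proved concentration for an average over batches drawn independently from two fixed measures on a finite space. In our setting the batches are dependent, because they share one random dataset.

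**Subsampled averages.** The splitting described in the introduction is the standard treatment of incomplete U-statistics [Clémençon et al., 2016]. [Maurer, 2022] obtains variance-dependent bounds by fixing the batches first, and then has to prove concentration for the number of times the data are used. We fix the data first, so that only the mean of this number matters. The fact that subsampling multiplies the influence of a point by $m/n$ is familiar from the analysis of subbagging [Elisseeff et al., 2005]. Our contribution is to combine these known ideas into a one-step proof.

## 3 Minibatch Wasserstein

### 3.1 Notations and Definitions

**Notations.** Let $\alpha,\beta$ be distributions supported in $K$. For bounded supports and the Euclidean cost, $K$ is the union of the supports and $M$ is its diameter. The data $X_1,\dots,X_n\sim\alpha$ and $Y_1,\dots,Y_n\sim\beta$ are independent. We fix $1\le m\le n$ and $k\ge1$. For an $m$-element set $I\subset\{1,\dots,n\}$, we write $X_I=(X_i)_{i\in I}$, and likewise $Y_I$.

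**Definition 1 (Minibatch loss and estimator).** Let $h\in\{W,W_\varepsilon,S_\varepsilon\}$. Let $I_1,J_1,\dots,I_k,J_k$ be uniform $m$-element subsets of $\{1,\dots,n\}$, independent of each other and of the data. We set
$$
U_h(\alpha,\beta)=\mathbb E_{(A,B)\sim\alpha^{\otimes m}\otimes\beta^{\otimes m}}[h(A,B)],\qquad
\widetilde U_h^k=\frac1k\sum_{l=1}^k h(X_{I_l},Y_{J_l}).
$$

This is the sampling model analyzed in [Fatras et al., 2020]. For fixed $I,J$, the pair $(X_I,Y_J)$ has law $\alpha^{\otimes m}\otimes\beta^{\otimes m}$. Hence $\mathbb E\,\widetilde U_h^k=U_h(\alpha,\beta)$.

### 3.2 Illustration on a simple example

Take $\alpha$ uniform on $\{0,1\}$, $\beta=\delta_0$ and $c(x,y)=|x-y|$. Then $W(A,B)$ is the mean of $A$. If $N_i$ is the number of sets $I_l$ containing $i$, which is binomial with parameters $k$ and $m/n$, we find
$$
\widetilde U_W^k=\sum_{i=1}^n\frac{N_i}{km}X_i,\qquad
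\operatorname{Var}\widetilde U_W^k=\frac{n\,\mathbb E N_1^2}{4(km)^2}=\frac14\Big(\frac1n+\frac{1-m/n}{km}\Big).
$$
The weight of $X_i$ can be as large as $1/m$, but its mean is $1/n$. The general proof follows this example, with influences in place of weights.

### 3.3 Basic properties

We need only one property of the losses. Put $L=M$ for $h\in\{W,W_\varepsilon\}$, and $L=2M$ for $h=S_\varepsilon$.

**Proposition 1 (Moving one point).** *Replacing one point of $A$ or of $B$ by any point of $K$ changes $h(A,B)$ by at most $L/m$.*

The entropy term in (1) does not depend on the points, so it never has to be estimated.

### 3.4 Asymptotic convergence

**Theorem 1 (Maximal deviation bound).** *Let $h\in\{W,W_\varepsilon,S_\varepsilon\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the data and the batches,*
$$
|\widetilde U_h^k-U_h(\alpha,\beta)|\le L\sqrt{\Big(\frac1n+\frac1k\Big)\log\frac2\delta}.\tag{2}
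$$
*On this event, with $M_h=L\sqrt{2/\min(m,4)}$,*
$$
|\widetilde U_h^k-U_h(\alpha,\beta)|\le M_h\left(\sqrt{\frac{\log(2/\delta)}{2\lfloor n/m\rfloor}}+\sqrt{\frac{2\log(2/\delta)}{k}}\right).\tag{3}
$$

Inequality (3) is Theorem 1 of [Fatras et al., 2020], which asks for $M_h=\mathcal O(\log m)$. Here $M_h\le2\sqrt2\,M$ for all $m$ and $\varepsilon$. Inequality (2) says more: the error vanishes as $n,k\to\infty$ even when $m$ is proportional to $n$.

The proof reveals the data one by one, and then the batches. This order is essential. When $X_i$ is revealed the batches are still unknown, so its influence is governed by $\mathbb E N_i=km/n$ and not by the worst case $N_i=k$.

The supplementary material of [Fatras et al., 2020] also assigns numerical values to $M_h$. These hold as well.

**Corollary 1 (Numerical constants).** *For the Euclidean cost, (3) holds with probability at least $1-\delta$ with $M_W=M$ and $M_{W_\varepsilon}=M_{S_\varepsilon}=\frac32\big(M+\varepsilon(2\log_2m+1)\big)$.*

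For $m\ge4$ this is immediate from Theorem 1, and Appendix B.1 checks the batch sizes $1$, $2$ and $3$. With these constants, the two concentration lemmas of the original proof each allow a failure probability $\delta$, so their union bound gives $1-2\delta$. As we do not split the error, we obtain the announced level $1-\delta$.

Finally, revealing each batch in $m$ small steps improves the second term of (2). This is not needed for the results above.

**Proposition 2 (Dependence on the batch size).** *Inequality (2) holds with $1/(km)$ in place of $1/k$.*

The variance in Section 3.2 is at least $\frac14\max\big(\frac1n,\frac1{km}\big)$, so the order $\frac1n+\frac1{km}$ cannot be improved.

## 4 Conclusion

We derived the deviation bound for minibatch OT from the marginal constraints of a plan and the mean number of batches containing a point. The argument is shorter than the one through U-statistics, and it removes the factors $\sqrt m$ and $\log m$ from the bound. The gain comes from Proposition 1. For a kernel which is only known to be bounded, the U-statistic argument still gives the better dependence on $m$.

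## References

- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.
- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*. arXiv:2006.08172.
- Clémençon, S., Colin, I., and Bellet, A. (2016). Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *JMLR*, 17.
- Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*.
- Elisseeff, A., Evgeniou, T., and Pontil, M. (2005). Stability of randomized learning algorithms. *JMLR*, 6.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*. arXiv:1910.04091.
- Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R., and Courty, N. (2021a). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
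- Fatras, K., Séjourné, T., Courty, N., and Flamary, R. (2021b). Unbalanced minibatch optimal transport; applications to domain adaptation. *ICML*. arXiv:2103.03606.
- Genevay, A., Peyré, G., and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.
- Maurer, A. (2022). Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- Sommerfeld, M., Schrieber, J., Zemel, Y., and Munk, A. (2019). Optimal transport: fast probabilistic approximation with exact solvers. *JMLR*, 20.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25.

# Supplementary material

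**Outline.** Section A contains the whole proof of Theorem 1. Section B proves the two complements, Corollary 1 and Proposition 2.

## A Formalism

### A.1 Basic properties

**Proof of Proposition 1.** For each $\Pi\in\mathcal U_m$, replacing $a_i$ by $a_i'$ changes the objective in (1) by
$$
\Big|\sum_j\Pi_{ij}\big(c(a_i',b_j)-c(a_i,b_j)\big)\Big|\le M\sum_j\Pi_{ij}=\frac Mm .
$$
The set $\mathcal U_m$ does not depend on the points, so the minimum also changes by at most $M/m$. The same holds for a point of $B$, using columns. In $S_\varepsilon$, a point appears once in the cross term and twice in a term of weight $\frac12$, which gives $2M/m$. ∎

### A.2 Statistical proofs

We use the following classical inequality [Hoeffding, 1963; Azuma, 1967; McDiarmid, 1989], and recall its usual proof.

**Lemma 1 (Azuma–Hoeffding).** *Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates, let $f$ be bounded and measurable, and set*
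$$
f_j(z_1,\dots,z_j)=\mathbb E f(z_1,\dots,z_j,Z_{j+1},\dots,Z_N).
$$
*Suppose that changing the last argument of $f_j$ changes its value by at most $d_j>0$, and put $v=\sum_jd_j^2$. Then*
$$
\mathbb E\,e^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2v/8}\quad\text{for all }t\in\mathbb R.\tag{4}
$$
*Moreover, (4) implies that $|f(Z)-\mathbb Ef(Z)|\le\sqrt{\frac v2\log\frac2\delta}$ with probability at least $1-\delta$.*

*Proof.* Let $\xi$ be centered, with values in an interval of length $d$. The function $\psi(t)=\log\mathbb Ee^{t\xi}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the law reweighted by $e^{t\xi}$, hence is at most $d^2/4$. Thus $\mathbb Ee^{t\xi}\le e^{t^2d^2/8}$.

Given $Z_1,\dots,Z_{j-1}$, the increment $f_j-f_{j-1}$ is such a variable, with $d=d_j$. The increments sum to $f(Z)-\mathbb Ef(Z)$, so integrating out $Z_N,\dots,Z_1$ in turn gives (4). Markov's inequality with $t=\pm4s/v$ then gives $\mathbb P(|f(Z)-\mathbb Ef(Z)|>s)\le2e^{-2s^2/v}$. ∎

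**Proof of Theorem 1.** Write $\widetilde U_h^k=f(Z)$, with the variables in the order
$$
Z=(X_1,\dots,X_n,\ Y_1,\dots,Y_n,\ I_1,J_1,\dots,I_k,J_k).
$$
By Proposition 1, moving one point in one batch changes $f$ by at most $L/(km)$.

- *Data.* Changing $X_i$ moves one point in each of $N_i=\#\{l:i\in I_l\}$ batches, so it changes $f$ by at most $N_iL/(km)$. The index sets come later in $Z$, so they are integrated out in $f_i$. Since $\mathbb EN_i=km/n$, we can take $d_i=L/n$. The same holds for each $Y_i$.
- *Batches.* Changing one index set moves at most $m$ points in one batch. For these $2k$ variables we can take $d_j=L/k$.

Hence
$$
v=2n\Big(\frac Ln\Big)^2+2k\Big(\frac Lk\Big)^2=2L^2\Big(\frac1n+\frac1k\Big),
$$
and Lemma 1 gives (2). The definition of $M_h$ gives $L^2/n\le M_h^2/(2\lfloor n/m\rfloor)$ and $L^2/k\le2M_h^2/k$. So (3) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

## B Extra results

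### B.1 Numerical constants

**Proof of Corollary 1.** The constant of Theorem 1 is at most $M$ for $W$ when $m\ge2$. It is at most $\sqrt2M<\frac32M$ for $W_\varepsilon$ for every $m$, and for $S_\varepsilon$ when $m\ge4$. Two cases remain.

*The loss $S_\varepsilon$ with $m\le3$.* Both sums in (1) are nonnegative, and testing the diagonal plan gives $0\le W_\varepsilon(A,A)\le\varepsilon\log m$. So Proposition 1, and with it Theorem 1, also holds with $L=M+\frac m2\varepsilon\log m$. The resulting constant is $L\sqrt{2/m}\le\frac32(M+\varepsilon\log m)$, which is below the stated value.

*The loss $W$ with $m=1$.* Here $h=c$, and we must gain a factor $\sqrt2$ on the data term. We use the simplest instance of the averaging argument of [Hoeffding, 1963]. With indices modulo $n$,
$$
f_{2n}=\frac1{n^2}\sum_{i,j}c(X_i,Y_j)=\frac1n\sum_{s=1}^nV_s,\qquad V_s=\frac1n\sum_{i=1}^nc(X_i,Y_{i+s}).
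$$
Each $V_s$ averages $n$ independent variables in $[0,M]$ with mean $U_W(\alpha,\beta)$. Applying (4) to each $V_s$ and using the convexity of the exponential, we get
$$
\mathbb Ee^{t(f_{2n}-U_W(\alpha,\beta))}\le e^{t^2M^2/(8n)}.
$$
The last $2k$ increments are bounded as before, so (4) holds for $\widetilde U_W^k$ with $v=M^2(1/n+2/k)$. The deviation is then at most $M\sqrt{(\frac1{2n}+\frac1k)\log\frac2\delta}$ with probability at least $1-\delta$, which implies (3) with $M_W=M$. ∎

### B.2 Dependence on the batch size

**Proof of Proposition 2.** We generate each index set by the Fisher–Yates shuffle. Take independent $R_1,\dots,R_m$ with $R_p$ uniform on $\{p,\dots,n\}$, let $\tau_p$ exchange $p$ and $R_p$, and put $\sigma=\tau_1\circ\dots\circ\tau_m$. Given $R_1,\dots,R_{p-1}$, the index $\sigma(p)$ is uniform outside $\{\sigma(1),\dots,\sigma(p-1)\}$. So $I=\sigma(\{1,\dots,m\})$ is a uniform $m$-element set.

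The set $T=\tau_{p+1}\circ\dots\circ\tau_m(\{1,\dots,m\})$ contains $p$. Hence $\tau_p(T)$ contains $T\setminus\{p\}$ whatever the value of $R_p$, and changing $R_p$ replaces at most one element of $I$. As $h$ does not depend on the order within a batch, this changes the estimator by at most $L/(km)$.

In the proof of Theorem 1, replace the $2k$ index sets by these $2km$ independent variables. The data terms are unchanged, and Lemma 1 applies with $v=2L^2\big(\frac1n+\frac1{km}\big)$. ∎
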